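# Central Limit Theory for Combined Cross-Section and Time Series: An Exact Criterion for Stable Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that use both a panel and a time series often have variances that stay random in large samples. Hahn, Kuersteiner and Mazzocco (2022) proved a joint functional central limit theorem (CLT) for such data, stable with respect to the aggregate shocks of the panel periods. We determine how far stability extends. Consider approximate martingale differences with uniformly integrable squares and convergent sample variances. The CLT is stable for a σ-field that contains the limit variances whenever the conditional probabilities of its events have negligible normalized variation. Once independent randomization is allowed, this condition is also necessary for the CLT to hold for all such scores. It holds on the entire probability space if the samples come from a fixed population and the remote past is part of the initial information. The limit variances may then be arbitrary random matrices, and aggregate shocks may respond to earlier idiosyncratic shocks. Under the same two sampling conditions we treat scores without moments, assuming that products of their conditional characteristic functions converge, and near unit root models with the panel anywhere in the time series.

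## 1 Introduction

Many economic models are estimated partly from micro data and partly from a long record of aggregates. Both sources are exposed to the same aggregate shocks. They are therefore dependent, and cross-sectional averages have random limits (Andrews, 2005). Studentizing an estimator then calls for convergence that is stable in the sense of Rényi (1963).

Hahn, Kuersteiner and Mazzocco (2022, henceforth HKM) provide such a result in their Theorem 1. Let $\mathcal C=\sigma(\nu_1,\dots,\nu_T)$ be generated by the shocks of the $T$ panel periods. They show that the panel score and the partial sums of the time series score converge jointly and $\mathcal C$-stably to a mixed Gaussian limit. Their argument puts $\mathcal C$ into the initial information set, which has three costs. Panel scores must be mean independent of future shocks in the panel periods. The limit variances must be $\mathcal C$-measurable. The predictability of earlier time series scores from $\mathcal C$ must decay at a prescribed rate. Because panel filtrations violate the nesting condition of Hall and Heyde (1980), HKM conclude that stability has to be confined to $\mathcal C$.

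Our first contribution is an exact replacement for nesting. Reveal the observations one at a time, and add up the expected absolute revisions in the probability of an event, normalized as the scores are. For approximate martingale differences with uniformly integrable squares and $\mathcal H$-measurable limit variances, the joint CLT is $\mathcal H$-stable if this sum tends to zero for all events in $\mathcal H$. Otherwise it fails for some bounded martingale differences, built with the help of independent coin tosses. This is Theorem 1, and it holds for arbitrary filtrations.

Our second contribution is to verify the criterion for *every* event when the samples come from a fixed population and the remote past is initially known (Theorem 2). Future shocks can then be left out of the information sets, and the three costs disappear. Under HKM's own assumptions, convergence is stable on the entire probability space if the time series has a fixed starting date, or if the scores do not depend on the sample sizes. An example shows that this can fail when neither is true. Under the sampling conditions of Theorem 2, we also obtain infinitely divisible limits from convergence of conditional characteristic functions (Theorem 3). Theorem 4 lets the panel variance depend on the current level of a near unit root process.

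The closest earlier results obtain stability from nesting or from initial information. Hall and Heyde (1980) use nesting. Eagleson (1975), Kuersteiner and Prucha (2013, 2020) and HKM use initial information. Häusler and Luschgy (2015, Theorem 6.1) combine the two, but their σ-field reaches only the first date of a panel filtration. Hahn, Kuersteiner and Mazzocco (2019) allow serially correlated scores under stationarity and conditional independence of the samples, a direction we do not pursue.

The proofs use several known ideas. Deducing stability from weak convergence of a product martingale goes back to McLeish (1974) and Aldous and Eagleson (1978). We use the product from the principle of conditioning (Jakubowski, 1986), whose stable versions in Xue (1991) and Peccati and Taqqu (2007) assume a form of nesting. Asymptotic orthogonality to bounded martingales is central to the high frequency theorem of Jacod (1997); see Brutsche (2026) for limits with jumps. The variation of a bounded martingale was studied by Mertens and Zamir (1977), and our converse is in the spirit of its connection with the CLT in De Meyer (1998). To our knowledge, the criterion and its validity on the entire space for panel filtrations are new.

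Section 2 gives an example and Section 3 the framework. Section 4 contains the main results. Sections 5 and 6 treat inference and unit roots. Proofs are in the Appendix.

## 2 Aggregate Shocks with Feedback

Suppose that aggregate productivity responds to shocks at large firms, as in Gabaix (2011). Let $e_{it}$, $i\ge1$, $t\in\mathbb Z$, be independent standard normal variables, and consider the stationary solution of
$$
\nu_t=\alpha\nu_{t-1}+\eta_t,\qquad \eta_t=\sum_{j\ge1}\pi_je_{j,t-1},\qquad k_{it}=\sum_{s\ge1}\lambda^s(\nu_{t-s}+e_{i,t-s}).
$$
Here $0\le\alpha<1$, $0<\lambda<1$, $\pi_1>0$ and $\sum_j\pi_j^2=1$. Firm $i$ has log capital $k_{it}$ and log output $\beta k_{it}+\nu_t+e_{it}$. We observe $n$ firms and the shock $\nu_t$ for a fixed number $T\ge2$ of periods, together with a long series of $\nu_t$. The least squares scores for $\beta$ and $\alpha$ are $k_{it}e_{it}$ and $\nu_{t-1}\eta_t$.

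Two of HKM's conditions fail. First, $E[k_{11}e_{11}\mid\nu_1,\dots,\nu_T]\neq0$, because $e_{11}$ moves $\nu_2$. Second, the limit variance of the panel score is
$$
\Omega_y=\frac1T\sum_{t=1}^T\bar k_t^2+\frac{\lambda^2}{1-\lambda^2},\qquad \bar k_t=\sum_{s\ge1}\lambda^s\nu_{t-s},\tag{1}
$$
which depends on shocks that precede the panel. Appendix A shows that Theorem 2 applies, wherever the time series starts.

## 3 Model and Probability Space

All variables are defined on $(\Omega',\mathcal G,P)$. Limits are taken along an index $N\to\infty$, with $n=n_N\to\infty$ and $\tau=\tau_N\to\infty$. The panel covers units $1,\dots,n$ at dates $1,\dots,T$. The time series covers dates $\tau_0+1,\dots,\tau_0+\tau$. Both $T$ and $\tau_0$ may depend on $N$.

Let $\mathbb T_N$ be a finite interval of integers containing all these dates. Order the *steps* $q=(t,i)\in Q_N=\mathbb T_N\times\{0,\dots,n\}$ lexicographically. Step $(t,0)$ is used for aggregate data, and step $(t,i)$, $i\ge1$, for unit $i$. Let $(\mathcal G_{N,q})_{q\in Q_N}$ be any filtration, with initial σ-field $\mathcal G_{N,0}$. Write $\mathcal G_{N,q-}$ for the σ-field preceding $\mathcal G_{N,q}$, and $E_{q-}$ for conditional expectation given it. We usually suppress $N$.

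The steps that carry scores are
$$
Q^y=\{1,\dots,T\}\times\{1,\dots,n\},\qquad Q^\nu(r)=\{(t,0):\tau_0<t\le\tau_0+[\tau r]\},\quad r\in[0,1].
$$
Put $a_q=(nT)^{-1/2}$ on $Q^y$, $a_q=\tau^{-1/2}$ on $Q^\nu(1)$, and $a_q=0$ elsewhere. Then $\sum_qa_q^2=2$ and $\bar a=\max_qa_q\to0$. The scores $\psi_q=\psi_{N,q}$ take values in $\mathbb R^{k_y}$ on $Q^y$ and in $\mathbb R^{k_\nu}$ on $Q^\nu(1)$, and vanish elsewhere. With $\xi_q=a_q\psi_q$, define
$$
X_N^y=\sum_{q\in Q^y}\xi_q,\qquad X_N^\nu(r)=\sum_{q\in Q^\nu(r)}\xi_q,\qquad X_N=(X_N^y,X_N^\nu).\tag{2}
$$
We regard $X_N$ as an element of $\mathbb R^{k_y}\times D_{\mathbb R^{k_\nu}}[0,1]$, with the Skorohod topology.

Let $\mathcal H\subset\mathcal G$, and let $Z$ be defined on an extension of the probability space. We write $X_N\Rightarrow Z$ ($\mathcal H$-stably) if $E[\zeta f(X_N)]\to E[\zeta f(Z)]$ for all bounded $\mathcal H$-measurable $\zeta$ and all bounded continuous $f$.

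For $\zeta\in L^2$, the revision at step $q$ and the *normalized variation* are
$$
d_q(\zeta)=E[\zeta\mid\mathcal G_{N,q}]-E[\zeta\mid\mathcal G_{N,q-}],\qquad \Lambda_N(\zeta)=\sum_qa_qE|d_q(\zeta)|.
$$
The revisions are orthogonal. Hence the seminorm $\Lambda_N$ satisfies
$$
\Lambda_N(\zeta)\le\sqrt2\,\|\zeta\|_2.\tag{3}
$$

## 4 Joint Panel-Time Series Limit Theory

We impose two conditions on the scores.

**Condition 1.** (i) $\psi_q$ is square integrable and $\mathcal G_{N,q}$-measurable.

(ii) $\lim_{K\to\infty}\limsup_N\varepsilon_N(K)=0$, where $\varepsilon_N(K)=\sum_qa_q^2E[\|\psi_q\|^21\{\|\psi_q\|>K\}]$.

(iii) The conditional means are negligible:
$$
\Big\|\sum_{q\in Q^y}E_{q-}\xi_q\Big\|+\sup_r\Big\|\sum_{q\in Q^\nu(r)}E_{q-}\xi_q\Big\|+\sum_q\|E_{q-}\xi_q\|^2\overset p\to0.
$$

**Condition 2.** (i) For each $r$, $\sum_{q\in Q^\nu(r)}\xi_q\xi_q'\overset p\to\Omega_\nu(r)$, where $\Omega_\nu$ is a random matrix function with continuous paths.

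(ii) $\sum_{q\in Q^y}\xi_q\xi_q'\overset p\to\Omega_y$ for a random matrix $\Omega_y$.

Bounded moments of order $2+\delta$ imply Condition 1(ii), and martingale differences satisfy Condition 1(iii). The limit variances may be singular, and $\Omega_\nu$ need not be continuously differentiable.

Define $B=(B_y,B_\nu)$ by its law given $\mathcal G$. Its two components are conditionally independent, $B_y$ is $N(0,\Omega_y)$, and $B_\nu$ is a continuous centered Gaussian process with independent increments and variance $\Omega_\nu(r)$. For smooth $\Omega_\nu$, this is HKM's limit $\int_0^r\dot\Omega_\nu(s)^{1/2}dW_\nu(s)$.

### 4.1 Stable Functional CLT

Our criterion for a σ-field $\mathcal H\subset\mathcal G$ is
$$
\Lambda_N(1_A)\to0\quad\text{for every }A\in\mathcal H.\tag{4}
$$
It does not involve the scores.

**Theorem 1.** *(a) Assume (4). If Conditions 1 and 2 hold with $\mathcal H$-measurable $\Omega_y$ and $\Omega_\nu$, then*
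$$
X_N\Rightarrow B\quad(\mathcal H\text{-stably}).\tag{5}
$$

*(b) Assume that (4) fails. Enlarge the filtration by revealing an independent fair coin at each step, which leaves (4) unaffected. Then there are scalar martingale differences with $|\psi_q|\le3$ that satisfy Conditions 1 and 2 with $\Omega_y=1$ and $\Omega_\nu(r)=r$, and for which (5) is false.*

**Proof.** In Appendix C.2.

If $\mathcal H\subset\mathcal G_{N,0}$ for all $N$, then $\Lambda_N(1_A)=0$. This is the case treated by HKM. The next two conditions give (4) with $\mathcal H=\mathcal G$.

**Condition 3 (fixed population).** There are an interval $\mathbb T\subset\mathbb Z$, a σ-field $\mathcal C$, and random elements $w_q$, $q\in Q=\mathbb T\times\{0,1,\dots\}$, none depending on $N$, with the following properties. Each $\mathbb T_N$ is contained in $\mathbb T$, and each $t\in\mathbb T$ lies in $\mathbb T_N$ for all large $N$. With
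$$
\mathcal F_q=\mathcal C\vee\sigma(w_p:p\in Q,\ p\le q),\qquad \mathcal F_{q-}=\mathcal C\vee\sigma(w_p:p\in Q,\ p<q),
$$
we have, for all $q\in Q_N$,
$$
\begin{aligned}
\mathcal C\vee\sigma(w_p:p\in Q_N,\ p\le q)&\subset\mathcal G_{N,q}\subset\mathcal F_q,\\
\mathcal C\vee\sigma(w_p:p\in Q_N,\ p<q)&\subset\mathcal G_{N,q-}\subset\mathcal F_{q-}.
\end{aligned}
$$

**Condition 4 (remote past).** For every $N$, the σ-field $\mathcal F_{-\infty}=\bigcap_{q\in Q}\mathcal F_{q-}$ is contained in $\mathcal G_{N,0}$ up to null sets.

Condition 3 leaves the joint distribution of the $w_q$ unrestricted. The σ-field $\mathcal C$ may be trivial, and the scores may still depend on $N$. Condition 4 is automatic if $\mathbb T$ is bounded below, since then $\mathcal F_{-\infty}=\mathcal C$. It is also automatic for the *full history filtration*, defined by $\mathcal G_{N,q}=\mathcal F_q$ and $\mathcal G_{N,0}=\mathcal F_{q_1-}$, where $q_1=\min Q_N$.

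**Theorem 2.** *(a) Under Condition 3,*
$$
\Lambda_N\big(\zeta-E[\zeta\mid\mathcal F_{-\infty}]\big)\to0\quad\text{for every }\zeta\in L^2.
$$
*Hence (4) holds for $\mathcal G$ if and only if it holds for $\mathcal F_{-\infty}$.*

*(b) Under Conditions 1–4, $X_N\Rightarrow B$ ($\mathcal G$-stably).*

**Proof.** In Appendix C.3.

The reason is that, under Conditions 3 and 4, nearly all learning about a fixed event takes place at finitely many steps $(t,i)$. Their positions in the ordered sample move as $n$ grows, which destroys nesting. Their weights still tend to zero, and that is all (4) requires.

We now compare with HKM's Theorem 1. Their panel sum is $\sqrt T\,X_N^y$ with $T$ fixed.

**Corollary 1.** *Take HKM's filtration and sampling scheme, with $\mathcal C=\sigma(\nu_1,\dots,\nu_T)$. Assume their Condition 1 and our Condition 2.*

*(a) If $\Omega_y$ and $\Omega_\nu$ are $\mathcal C$-measurable, then $X_N\Rightarrow B$ ($\mathcal C$-stably).*

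*(b) Without that measurability, $X_N\Rightarrow B$ ($\mathcal G$-stably) in each of three cases: $\tau_0$ is fixed; $\mathcal F_{-\infty}=\mathcal C$ up to null sets; or the scores do not depend on $(n,\tau)$.*

**Proof.** In Appendix C.4, where HKM's assumptions are restated.

Part (a) contains HKM's theorem. Part (b) cannot be extended to all of their arrays, and Condition 4 cannot be dropped from Theorem 2(b).

**Example 1.** Let $Y$, $e_t$ and $y_{it}$ be independent standard normal variables. Put $\nu_t=z_t=b_tY+e_t$, where $b_t=|t|^{-1/2}$ for $t<0$ and $b_t=0$ otherwise. Take $T=1$, $\tau_0=1-\tau$, and
$$
\psi_{(1,i)}=y_{i1}\quad(i\ge1),\qquad \psi_{(t,0)}=z_t-E[z_t\mid z_{\tau_0},\dots,z_{t-1}].
$$
All of HKM's conditions hold, with $\Omega_y=1$ and $\Omega_\nu(r)=r$. However, $X_N$ does not converge $\mathcal G$-stably to $B$. See Appendix B.

### 4.2 Scores without Moments

Firm level data are often heavy tailed. In this subsection the summands $\xi_q$ in (2) may have any centering and scaling, and are zero outside the score steps. Let $\varphi_q(u)=E_{q-}e^{\mathrm iu'\xi_q}$.

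Let $Z=(Z_y,Z_\nu)$ have the following law given $\mathcal G$. The components are independent, $Z_y$ is infinitely divisible, and $Z_\nu$ is a càdlàg, stochastically continuous process with independent increments and $Z_\nu(0)=0$. Denote the conditional characteristic functions of $Z_y$ and $Z_\nu(r)$ by $\Phi_y(u)$ and $\Phi_\nu(u,r)$.

**Condition 5.** (i) $\xi_q$ is $\mathcal G_{N,q}$-measurable, and $\xi_{N,q}\overset p\to0$ for each fixed $q$.

(ii) For each $u$ of the appropriate dimension,
$$
\prod_{q\in Q^y}\varphi_q(u)\overset p\to\Phi_y(u),\qquad \sup_r\Big|\prod_{q\in Q^\nu(r)}\varphi_q(u)-\Phi_\nu(u,r)\Big|\overset p\to0.
$$

**Theorem 3.** *Under Conditions 3, 4 and 5, $X_N\Rightarrow Z$ ($\mathcal G$-stably).*

**Proof.** In Appendix C.5.

For instance, let $\xi_{(t,i)}=(nT)^{-1/\kappa}h_{it}e_{it}$ with $0<\kappa<2$. Suppose that $h_{it}$ is known before step $(t,i)$, and that $e_{it}$ is independent of the past with characteristic function $e^{-|u|^\kappa}$. The panel product is then $\exp\{-|u|^\kappa(nT)^{-1}\sum_{i,t}|h_{it}|^\kappa\}$. The panel part of Condition 5(ii) reduces to a law of large numbers for $|h_{it}|^\kappa$, with any finite random limit.

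## 5 Asymptotic Inference

Let $\hat\phi$ estimate a finite dimensional parameter $\phi_0$, which may include realized shocks. Put $D_N=\operatorname{diag}((nT)^{-1/2}I_{k_y},\tau^{-1/2}I_{k_\nu})$ and $\Omega=\operatorname{diag}(\Omega_y,\Omega_\nu(1))$. Write $X_N(1)$ and $B(1)$ for the stacked vectors at $r=1$.

**Corollary 2.** *Assume Conditions 1–4. Suppose that*
$$
D_N^{-1}(\hat\phi-\phi_0)=-J^{-1}X_N(1)+o_p(1),\qquad \hat\Sigma\overset p\to\Sigma=J^{-1}\Omega J'^{-1},
$$
*where the random matrices $J$ and $\Omega$ are almost surely nonsingular and $\hat\Sigma$ is positive definite. Then, conditionally on any fixed event of positive probability,*
$$
\hat\Sigma^{-1/2}D_N^{-1}(\hat\phi-\phi_0)\overset d\to N(0,I).
$$

**Proof.** By Theorem 2, $X_N(1)$ converges jointly with $J$, $\Omega$ and the indicator of the event. The statistic therefore converges, jointly with that indicator, to $-\Sigma^{-1/2}J^{-1}B(1)$. This vector is standard normal given $\mathcal G$. ∎

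The usual standard errors thus remain valid with feedback, and when the Jacobian depends on latent or presample shocks. Asymptotic coverage also holds conditionally on a fixed later event, such as a recession following the survey.

## 6 Unit Root Time Series Models

HKM's Theorem 3 places the panel at the start of a near unit root series, and the panel variance is a function of the initial condition. For a later panel the variance depends on the current level of the series. It then converges in general only in distribution, so Condition 2(ii) fails. Variances of this kind are studied in other settings by Wang (2014) and Volný (2019).

Let the time series scores be scalar innovations $\eta_t=\psi_{(t,0)}$. For a constant $\gamma$, let
$$
\nu_{N,t}=e^{\gamma/\tau}\nu_{N,t-1}+\eta_t,\qquad \nu_{N,\tau_0}=\sqrt\tau\,V_0.
$$
Define
$$
V_N(r)=\frac{\nu_{N,\tau_0+[\tau r]}}{\sqrt\tau},\qquad U_N=\frac{\nu_{N,0}}{\sqrt\tau},\qquad M_N(r)=\frac1\tau\sum_{t=\tau_0+1}^{\tau_0+[\tau r]}\nu_{N,t-1}\eta_t.
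$$

**Condition 6.** (i) $\tau_0\le0\le\tau_0+\tau$, $-\tau_0/\tau\to\upsilon\in[0,1]$, and $V_0$ is $\mathcal C$-measurable.

(ii) Condition 2(i) holds with $\Omega_\nu(r)=\sigma^2r$ for a random variable $\sigma\ge0$.

(iii) $\sum_{q\in Q^y}\xi_q\xi_q'-\Gamma(U_N)\overset p\to0$, where $\Gamma$ is a random function on $\mathbb R$ with continuous paths and positive semidefinite values.

Let $W$ be a standard Brownian motion and $W_y$ a standard normal vector, with $W$, $W_y$ and $\mathcal G$ mutually independent. Put $V(r)=e^{\gamma r}V_0+\sigma\int_0^re^{\gamma(r-s)}dW(s)$.

**Theorem 4.** *Under Conditions 1, 3, 4 and 6,*
$$
(V_N,\,X_N^y,\,M_N)\Rightarrow\Big(V,\ \Gamma(V(\upsilon))^{1/2}W_y,\ \sigma\int_0^{\cdot}V\,dW\Big)\quad(\mathcal G\text{-stably}).
$$

**Proof.** In Appendix C.6.

When $\upsilon>0$, the scale of the panel limit is driven by the same Brownian motion as the unit root functional.

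## 7 Summary

For scores satisfying Conditions 1 and 2, the normalized variation of conditional probabilities determines the σ-fields for which the joint CLT is always stable. With a fixed population, only the remote past can prevent stability on the entire probability space. When the remote past is initially known, there is no need to condition on future shocks or to restrict the source of randomness in the limit variances. We have not treated long run variances for serially correlated scores, or parameters of growing dimension.

# Appendix

## A Details for Section 2

The variable $\nu_1\eta_2$ is a function of $(\nu_1,\nu_2)$, and
$$
E[k_{11}e_{11}\nu_1\eta_2]=\pi_1E[k_{11}\nu_1]\ge\lambda\pi_1^2>0.
$$
Hence $k_{11}e_{11}$ is not mean independent of the panel shocks.

To apply Theorem 2, take $\mathcal C$ trivial, let $\mathbb T_N$ increase to $\mathbb Z$, and use the full history filtration. Put $w_{(t,0)}=(\nu_t,\nu_{t-1})$. For $i\ge1$, put $w_{(t,i)}=(k_{it},e_{it})$ if $1\le t\le T$, and $w_{(t,i)}=0$ otherwise. Conditions 3 and 4 hold. The scores are adapted and have bounded fourth moments.

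Both $k_{it}$ and the data preceding step $(t,i)$ are functions of the $e_{js}$ with $(s,j)<(t,i)$. The panel scores are therefore martingale differences. The innovation $\eta_t$ is independent of $\sigma(\nu_{t-1})\vee\mathcal F_{(t,0)-}$ unless $2\le t\le T+1$. These $T$ dates contribute $O_p(\tau^{-1/2})$ to Condition 1(iii), so Condition 1 holds.

The pairs $(k_{it}-\bar k_t,e_{it})$ are i.i.d. over $i$, so the law of large numbers gives (1). Stationarity and the mean ergodic theorem give $\Omega_\nu(r)=r/(1-\alpha^2)$ for any sequence $\tau_0$. Thus Condition 2 holds.

## B Detailed Calculations for Example 1

Given $z_{\tau_0},\dots,z_{t-1}$, the variance of $Y$ is $1/p_t$, where $p_t=1+\sum_{s=\tau_0}^{t-1}b_s^2$. The innovations $\psi_{(t,0)}$ are independent centered normal variables with
$$
E\psi_{(t,0)}^2=1+b_t^2/p_t,\qquad E[Y\psi_{(t,0)}]=b_t/p_t\ge0.
$$
Since $\tau^{-1}\sum_{t>\tau_0}b_t^2\to0$, we have $\Omega_\nu(r)=r$. For $t\le0$, the innovation is independent of the σ-field generated by $z_{\tau_0},\dots,z_{t-1}$, the $y_{is}$ and $\mathcal C=\sigma(e_1)$. HKM's conditions follow.

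There are at least $\tau/2-2$ dates with $\tau_0<t\le-\tau/2$. At these dates $b_t\ge\tau^{-1/2}$ and $p_t\le2$. Hence
$$
\liminf_NE[YX_N^\nu(1)]\ge1/4.
$$
The products $YX_N^\nu(1)$ are bounded in $L^2$. If $X_N$ converged $\mathcal G$-stably to $B$, their means would tend to $E[YB_\nu(1)]=0$.

## C Proofs for Sections 4 and 6

### C.1 Auxiliary Results

We use two published facts.

**Fact 1** (Aldous, 1978; Kallenberg, 2002, Theorems 16.10 and 16.11). Let $Y_N$ and $Y$ be càdlàg vector processes on $[0,\infty)$, and let the finite dimensional distributions of $Y_N$ converge to those of $Y$. Suppose that $Y_N(\sigma_N+\delta_N)-Y_N(\sigma_N)\overset p\to0$ for all uniformly bounded stopping times $\sigma_N$ of the natural filtrations and all positive constants $\delta_N\to0$. Then $Y_N\Rightarrow Y$ in the Skorohod topology.

**Fact 2** (Sato, 1999, Lemma 7.5 and Theorem 9.1). An infinitely divisible characteristic function has no zeros. A stochastically continuous process with independent increments, started at zero, has infinitely divisible marginals.

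The first lemma replaces nesting.

**Lemma 1.** *Assume Condition 3. Let $b_{N,q}\ge0$ be constants with $\sup_N\sum_qb_{N,q}^2<\infty$ and $b_{N,q}\to0$ for each fixed $q$. If $\zeta\in L^2$ and $E[\zeta\mid\mathcal F_{-\infty}]=0$, then*
$$
\sum_{q\in Q_N}b_{N,q}\|d_q(\zeta)\|_2\to0.
$$
*If Condition 4 also holds, this is true for every $\zeta\in L^2$.*

**Proof.** Fix $q$. Square integrable variables that are measurable with respect to $\mathcal C$ and finitely many $w_p$, $p\le q$, are dense in $L^2(\mathcal F_q)$. Each of them lies in the subspace $L^2(\mathcal G_{N,q})$ for all large $N$. The same holds at $q-$. Since conditional expectations are orthogonal projections, for every $\zeta\in L^2$,
$$
E[\zeta\mid\mathcal G_{N,q}]\to E[\zeta\mid\mathcal F_q],\qquad E[\zeta\mid\mathcal G_{N,q-}]\to E[\zeta\mid\mathcal F_{q-}]\quad\text{in }L^2.\tag{6}
$$
Thus $d_q(\zeta)\to\bar d_q=E[\zeta\mid\mathcal F_q]-E[\zeta\mid\mathcal F_{q-}]$ in $L^2$.

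Martingale convergence in $i$ gives
$$
\sum_{i\ge0}\|\bar d_{(t,i)}\|_2^2=\Big\|E\Big[\zeta\Bigm|\bigvee_i\mathcal F_{(t,i)}\Big]\Big\|_2^2-\big\|E[\zeta\mid\mathcal F_{(t,0)-}]\big\|_2^2.
$$
Whenever $t+1\in\mathbb T$, we have $\bigvee_i\mathcal F_{(t,i)}=\mathcal F_{(t+1,0)-}$. The sum over $t$ therefore telescopes. Let $\mathcal F_\infty=\bigvee_q\mathcal F_q$ and suppose that $E[\zeta\mid\mathcal F_{-\infty}]=0$. Forward and reverse martingale convergence yield
$$
\sum_{q\in Q}\|\bar d_q\|_2^2=\|E[\zeta\mid\mathcal F_\infty]\|_2^2\ge\sum_{q\in Q_N}\|d_q(\zeta)\|_2^2,
$$
where the inequality holds because every $\mathcal G_{N,q}$ is contained in $\mathcal F_\infty$.

Subtract the terms in a finite set $F\subset Q$ and use (6):
$$
\limsup_N\sum_{q\in Q_N\setminus F}\|d_q(\zeta)\|_2^2\le\sum_{q\in Q\setminus F}\|\bar d_q\|_2^2.
$$
The right side can be made arbitrarily small. In the weighted sum, the terms in $F$ tend to zero, and the Cauchy–Schwarz inequality bounds the rest. This proves the first claim. Under Condition 4, $d_q(E[\zeta\mid\mathcal F_{-\infty}])=0$, which proves the second. ∎

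The next construction is that of the principle of conditioning. For a real adapted array $x_q$ and $0<c<1$, put
$$
S=\sum_qx_q,\qquad f_q=E_{q-}e^{\mathrm ix_q},\qquad \Pi_q=\prod_{p\le q}f_p,\qquad L_q=\prod_{p\le q:\ |\Pi_p|\ge c}\frac{e^{\mathrm ix_p}}{f_p}.
$$
Write $\Pi$ and $L$ for the terminal values, and $\Delta L_q=L_q-L_{q-}$.

**Lemma 2.** *The process $L_q$ is a martingale with initial value 1, and*
$$
|L_q|\le c^{-1},\qquad |\Delta L_q|\le c^{-1}|e^{\mathrm ix_q}-f_q|,\qquad |e^{\mathrm iS}-\Pi L|\le2\cdot1\{|\Pi|<c\}.\tag{7}
$$
*For every $\zeta\in L^2$,*
$$
E[\zeta(L-1)]=\sum_qE[d_q(\zeta)\Delta L_q].\tag{8}
$$

**Proof.** The variable $|\Pi_q|$ is $\mathcal G_{N,q-}$-measurable and nonincreasing in $q$. Hence the factor entering at each step has conditional mean one, and the factors included form an initial segment. This gives the martingale property and the first bound.

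If $|\Pi_q|\ge c$, then $|\Delta L_q|=|e^{\mathrm ix_q}-f_q|/|\Pi_q|$. Otherwise $\Delta L_q=0$. If $|\Pi|\ge c$, then $e^{\mathrm iS}=\Pi L$. Otherwise $|\Pi L|\le1$. Finally, (8) holds because $\Delta L_q$ is $\mathcal G_{N,q}$-measurable with conditional mean zero. ∎

Fix $0=r_0<\dots<r_m=1$ and vectors $u_0,\dots,u_m$. The associated *test array* is $x_q=u_0'\xi_q$ on $Q^y$, $x_q=u_j'\xi_q$ on $Q^\nu(r_j)\setminus Q^\nu(r_{j-1})$, and $x_q=0$ elsewhere.

**Lemma 3.** *Let $\xi_q$ be adapted, and let Condition 5(ii) hold with $\mathcal H$-measurable $\Phi_y$ and $\Phi_\nu$. Suppose that for every test array, every $c$ and every bounded $\mathcal H$-measurable $\zeta$,*
$$
E[\zeta(L-1)]\to0.\tag{9}
$$
*Then $X_N\Rightarrow Z$ ($\mathcal H$-stably).*

**Proof.** *(a) Finite dimensional convergence.* For a test array, Condition 5(ii) and Fact 2 give
$$
\Pi\overset p\to\Phi=\Phi_y(u_0)\prod_{j=1}^m\frac{\Phi_\nu(u_j,r_j)}{\Phi_\nu(u_j,r_{j-1})}\ne0.
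$$
This is the joint conditional characteristic function of $Z_y$ and the increments of $Z_\nu$. For bounded $\mathcal H$-measurable $\zeta$, write
$$
E[\zeta(e^{\mathrm iS}-\Phi)]=E[\zeta(e^{\mathrm iS}-\Pi L)]+E[\zeta(\Pi-\Phi)L]+E[\zeta\Phi(L-1)].
$$
The second term tends to zero by bounded convergence. The third tends to zero by (9), applied to the real and imaginary parts of $\zeta\Phi$. By (7), the limit superior of the modulus of the first is at most $2\|\zeta\|_\infty P(|\Phi|\le c)$. Let $c\to0$. It follows that the finite dimensional distributions converge under $P(\cdot\mid A)$ for every $A\in\mathcal H$ with $P(A)>0$.

*(b) Tightness.* Extend all functions of $r$ as constants beyond $r=1$. Take $\sigma_N$ and $\delta_N$ as in Fact 1 for $X_N^\nu$. For $q=(\tau_0+j,0)$, $1\le j\le\tau$, put
$$
x_q=u'\xi_q\,1\{\sigma_N<j/\tau\le\sigma_N+\delta_N\},
$$
and put $x_q=0$ elsewhere. Then $S=u'(X_N^\nu(\sigma_N+\delta_N)-X_N^\nu(\sigma_N))$.

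The indicator is determined by the path strictly before $j/\tau$, so it is $\mathcal G_{N,q-}$-measurable. Hence $\Pi$ is the product of $\varphi_q(u)$ over $Q^\nu(\sigma_N+\delta_N)\setminus Q^\nu(\sigma_N)$. The function $\Phi_\nu(u,\cdot)$ is continuous and has no zeros, so the uniform convergence in Condition 5(ii) gives $\Pi\overset p\to1$. Since $EL=1$, (7) implies $Ee^{\mathrm iS}\to1$ for every $u$.

The increment therefore tends to zero in probability, under $P$ and under $P(\cdot\mid A)$. By Fact 1 and the almost sure continuity of $Z_\nu$ at $1$, $X_N^\nu$ converges in $D[0,1]$ under $P(\cdot\mid A)$. The pair $X_N$ is thus tight under this measure, and step (a) identifies its limit. Approximating $\zeta$ by simple functions completes the proof. ∎

**Lemma 4.** *Assume Condition 1. Let $R$ be $Q^y$, or range over the sets $Q^\nu(r)\setminus Q^\nu(s)$, $s\le r$. For each $u$,*
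$$
\max_R\Big|\prod_{q\in R}\varphi_q(u)-\exp\Big(-\frac12\sum_{q\in R}(u'\xi_q)^2\Big)\Big|\overset p\to0.
$$

**Proof.** Put $x_q=u'\xi_q$ on the sample in question, and let $C$ denote constants depending only on $u$. Condition 1(ii) gives $\sum_qEx_q^2=O(1)$. Splitting at $\|\psi_q\|=K$ gives
$$
\begin{aligned}
E\max_qE_{q-}x_q^2&\le C\big(K^2\bar a^2+\varepsilon_N(K)\big),\\
\sum_qE\min(x_q^2,|x_q|^3)&\le C\big(K^3\bar a+\varepsilon_N(K)\big),\\
E\max_R\Big|\sum_{q\in R}(x_q^2-E_{q-}x_q^2)\Big|&\le C\big(K^2\bar a+\varepsilon_N(K)\big).
\end{aligned}
$$
The last line uses Doob's inequality and $\sum_qa_q^4\le2\bar a^2$ for the truncated part, and the triangle inequality for the remainder. Letting $N\to\infty$ and then $K\to\infty$ shows that all three left sides tend to zero.

Since $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le\min(x^2,|x|^3)$, Condition 1(iii) now yields
$$
\max_R\Big|\sum_{q\in R}(\varphi_q(u)-1)+\frac12\sum_{q\in R}x_q^2\Big|\overset p\to0.
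$$
Also $|\varphi_q(u)-1|\le|E_{q-}x_q|+\frac12E_{q-}x_q^2$. By Condition 1(iii) and the first of the three bounds, $\sum_q|\varphi_q(u)-1|^2\overset p\to0$.

On the half-plane $\operatorname{Re}z\le0$, the exponential is 1-Lipschitz and $|e^z-1-z|\le|z|^2/2$. Comparing factors of modulus at most one, we get
$$
\Big|\prod_{q\in R}\varphi_q(u)-\exp\sum_{q\in R}(\varphi_q(u)-1)\Big|\le\frac12\sum_q|\varphi_q(u)-1|^2.
$$
The claim follows. ∎

### C.2 Proof of Theorem 1

(a) The function $r\mapsto\sum_{q\in Q^\nu(r)}(u'\xi_q)^2$ is nondecreasing and has a continuous limit, so its convergence in probability is uniform in $r$. By Lemma 4, Condition 5(ii) holds with $Z=B$. It remains to verify (9).

By (3), (4) and approximation by simple functions, $\Lambda_N(\zeta)\to0$ for every $\zeta\in L^2(\mathcal H)$. Put $m_q=\|\psi_q\|1\{\|\psi_q\|>K\}$. For a test array, (7) gives
$$
|\Delta L_q|\le c^{-1}\big(|x_q|+E_{q-}|x_q|\big)\le Ca_q\big(2K+m_q+E_{q-}m_q\big),
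$$
where $C=c^{-1}\max_j\|u_j\|$. By (8) and the Cauchy–Schwarz inequality,
$$
|E[\zeta(L-1)]|\le2CK\Lambda_N(\zeta)+2C\|\zeta\|_2\,\varepsilon_N(K)^{1/2}.
$$
Let $N\to\infty$ and then $K\to\infty$. Lemma 3 gives (5).

(b) Choose $A\in\mathcal H$ with $\Lambda_N(1_A)\not\to0$. Let $\epsilon_q$ be independent symmetric signs, independent of $\mathcal G$, with $\epsilon_q$ revealed at step $q$. This does not change conditional expectations of $\mathcal G$-measurable variables. On the score steps put
$$
s_q=\operatorname{sign}d_q(1_A),\qquad v_q=E_{q-}(s_q-E_{q-}s_q)^2\le1,\qquad \psi_q=s_q-E_{q-}s_q+\sqrt{1-v_q}\,\epsilon_q.
$$
Then $|\psi_q|\le3$, $E_{q-}\psi_q=0$ and $E_{q-}\psi_q^2=1$, so Condition 1 holds. The sum of $a_q^2(\psi_q^2-1)$ over any deterministic set of score steps has mean zero and variance $O(\bar a^2)$. This gives Condition 2 with the stated limits.

Let $S_N=X_N^y+X_N^\nu(1)$. Then $ES_N^2=2$, and
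$$
E[1_AS_N]=\sum_qa_qE[d_q(1_A)\psi_q]=\sum_qa_qE[d_q(1_A)s_q]=\Lambda_N(1_A).
$$
If (5) held, uniform integrability would give $E[1_AS_N]\to E[1_A(B_y+B_\nu(1))]=0$. This contradicts the choice of $A$. ∎

### C.3 Proof of Theorem 2

Apply Lemma 1 with $b_{N,q}=a_q$ and use $E|d_q|\le\|d_q\|_2$. This gives the limit in (a). If (4) holds for $\mathcal F_{-\infty}$, then by (3) it extends to all of $L^2(\mathcal F_{-\infty})$. The triangle inequality then gives (4) for $\mathcal G$. The converse is immediate.

Under Condition 4, $\Lambda_N$ vanishes on $L^2(\mathcal F_{-\infty})$. Part (b) follows from (a) and Theorem 1(a). ∎

### C.4 Proof of Corollary 1

In HKM, $T$ is fixed and $T\le\tau_0+\tau$. Either $\tau_0$ is fixed, or it equals $-\upsilon\tau$ plus a constant, with $\upsilon\in[0,1]$. Their filtration starts from $\mathcal C$ and runs over $\mathbb T_N=[\min(1,\tau_0),\tau_0+\tau]$. At date $t$ it reveals $(z_t,y_{1t})$ and then $y_{2t},\dots,y_{nt}$, taken from fixed infinite sequences of aggregate and individual data. Thus Condition 3 holds with $\mathbb T=\bigcup_N\mathbb T_N$, $w_{(t,0)}=(z_t,y_{1t})$, and $w_{(t,i)}=y_{it}$ for $i\ge1$.

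Their Condition 1 makes the scores adapted, with uniformly bounded moments of order $2+\delta$. This gives our Condition 1(i) and (ii). It also implies:

- $E_{q-}\psi_q=0$ for $q=(t,i)\in Q^y$ with $i\ge2$;
- $E_{q-}\psi_q=0$ for $q=(t,0)$ with $t>T$;
- $\|E_{q-}\psi_q\|_2\le C|t|^{-(1+\delta)/2}$ for $q=(t,0)$ with $t<0$.

At most $2T+1$ score steps remain. Since $|\tau_0|=O(\tau)$,
$$
E\sum_q\|E_{q-}\xi_q\|\le C\Big(n^{-1/2}+\tau^{-1/2}+\tau^{-1/2}\sum_{j=1}^{|\tau_0|}j^{-(1+\delta)/2}\Big)\to0.\tag{10}
$$
This implies Condition 1(iii). Part (a) is now Theorem 1(a) with $\mathcal H=\mathcal C$.

In the first two cases of (b), Condition 4 holds and Theorem 2 applies. In the third, each $\psi_q$ is a fixed random vector. By (6), the three listed properties pass to $E[\psi_q\mid\mathcal F_{q-}]$. By Jensen's inequality they hold given any smaller σ-field. Hence (10) holds for the full history filtration, and we apply Theorem 2 with that filtration. ∎

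### C.5 Proof of Theorem 3

For a test array put $b_{N,q}=\|\Delta L_q\|_2$. Orthogonality gives $\sum_qb_{N,q}^2=E|L|^2-1\le c^{-2}$. For fixed $q$, (7) and Condition 5(i) give
$$
b_{N,q}\le c^{-1}\|e^{\mathrm ix_q}-f_q\|_2\le c^{-1}\|e^{\mathrm ix_q}-1\|_2\to0.
$$
By Lemma 1,
$$
\sum_q\|d_q(\zeta)\|_2\|\Delta L_q\|_2\to0\quad\text{for every }\zeta\in L^2.\tag{11}
$$
By (8), this proves (9) with $\mathcal H=\mathcal G$. Apply Lemma 3. ∎

### C.6 Proof of Theorem 4

*(a) Reduction.* Theorem 2, with the panel scores replaced by zero, gives $X_N^\nu\Rightarrow\sigma W$ ($\mathcal G$-stably). As in Phillips (1987) and Chan and Wei (1987), summation by parts and squaring the recursion give, uniformly in $r$,
$$
\begin{aligned}
V_N(r)&=e^{\gamma r}V_0+X_N^\nu(r)+\gamma\int_0^re^{\gamma(r-s)}X_N^\nu(s)\,ds+o_p(1),\\
2M_N(r)&=V_N(r)^2-V_0^2-\sigma^2r-2\gamma\int_0^rV_N(s)^2\,ds+o_p(1).
\end{aligned}
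$$
By Itô's formula, $\sigma W$, $V$ and $\sigma\int V\,dW$ satisfy these identities without remainders. By the continuous mapping theorem, it suffices to prove
$$
(X_N^y,X_N^\nu)\Rightarrow\big(\Gamma(V(\upsilon))^{1/2}W_y,\ \sigma W\big)\quad(\mathcal G\text{-stably}).\tag{12}
$$
Since $X_N^\nu$ is tight, only the finite dimensional distributions remain.

*(b) Splitting at the panel.* Take a test array, and let $u(r)=u_j$ on $(r_{j-1},r_j]$. Write $S=S^-+S^+$, where $S^-$ collects the steps before $(1,0)$. The pair $(S^-,U_N)$ is $\mathcal G_{N,(1,0)-}$-measurable. By step (a), it converges $\mathcal G$-stably to $(\sigma\int_0^\upsilon u\,dW,\ V(\upsilon))$.

Form $\Pi$ and $L$ from the summands of $S^+$ only. Lemma 4 and Condition 6 give $\Pi=g(U_N)+o_p(1)$, where
$$
g(v)=\exp\Big(-\frac12u_0'\Gamma(v)u_0-\frac{\sigma^2}2\int_\upsilon^1u(r)^2\,dr\Big).
$$
Since $U_N$ is tight and $\Gamma$ has continuous paths, $1/g(U_N)=O_p(1)$. By (7), for bounded $\zeta$,
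$$
\lim_{c\to0}\limsup_N\big|E[\zeta e^{\mathrm iS}]-E[\zeta e^{\mathrm iS^-}g(U_N)L]\big|=0.\tag{13}
$$

*(c) Removing $L$.* Condition 1(ii) implies $\xi_{N,q}\overset p\to0$ for each fixed $q$, so the proof of (11) applies to this $L$. Let $I$ be an interval. The factor $e^{\mathrm iS^-}1\{U_N\in I\}$ has modulus at most one and is known before $L_q$ first moves. Its products with the $\Delta L_q$ are therefore martingale differences. As in (8), for any bounded $\tilde\zeta$,
$$
\big|E[\tilde\zeta\,e^{\mathrm iS^-}1\{U_N\in I\}(L-1)]\big|\le\sum_q\|d_q(\tilde\zeta)\|_2\|\Delta L_q\|_2\to0.
$$

Put $g_\ell(v)=g([\ell v]/\ell)1\{|v|\le\ell\}$. This is a finite linear combination of indicators of intervals, with bounded random coefficients that do not depend on $N$. Hence $E[\zeta e^{\mathrm iS^-}g_\ell(U_N)(L-1)]\to0$ for each $\ell$. For $\ell\ge K$,
$$
E|g(U_N)-g_\ell(U_N)|\le E\sup_{|v|\le K}|g(v)-g_\ell(v)|+\sup_NP(|U_N|>K).
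$$
The right side tends to zero as $\ell\to\infty$ and then $K\to\infty$. Since $|L|\le c^{-1}$, we may replace $L$ by 1 in (13). The stable convergence of $(S^-,U_N)$ now gives
$$
E[\zeta e^{\mathrm iS}]\to E\Big[\zeta\exp\Big(\mathrm i\sigma\int_0^\upsilon u\,dW\Big)g(V(\upsilon))\Big].
$$
Conditioning on $\mathcal G$ and $(W(r))_{r\le\upsilon}$ shows that the right side equals
$$
E\Big[\zeta\exp\Big(\mathrm iu_0'\Gamma(V(\upsilon))^{1/2}W_y+\mathrm i\sigma\int_0^1u\,dW\Big)\Big].
$$
This proves (12). ∎

## References

Aldous, D. (1978). Stopping times and tightness. *Annals of Probability* 6, 335–340.

Aldous, D. J. and G. K. Eagleson (1978). On mixing and stability of limit theorems. *Annals of Probability* 6, 325–331.

Andrews, D. W. K. (2005). Cross-section regression with common shocks. *Econometrica* 73, 1551–1585.

Brutsche, J. (2026). Stable convergence of partial sum processes towards discontinuous limits. arXiv:2608.12740.

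Chan, N. H. and C. Z. Wei (1987). Asymptotic inference for nearly nonstationary AR(1) processes. *Annals of Statistics* 15, 1050–1063.

De Meyer, B. (1998). The maximal variation of a bounded martingale and the central limit theorem. *Annales de l'IHP, Probabilités et Statistiques* 34, 49–59.

Eagleson, G. K. (1975). Martingale convergence to mixtures of infinitely divisible laws. *Annals of Probability* 3, 557–562.

Gabaix, X. (2011). The granular origins of aggregate fluctuations. *Econometrica* 79, 733–772.

Hahn, J., G. Kuersteiner and M. Mazzocco (2019). Joint time series and cross-section limit theory under mixingale assumptions. arXiv:1903.04655.

Hahn, J., G. Kuersteiner and M. Mazzocco (2022). Central limit theory for combined cross section and time series with an application to aggregate productivity shocks. *Econometric Theory*, doi:10.1017/S0266466622000391; arXiv:1610.01697.

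Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Häusler, E. and H. Luschgy (2015). *Stable Convergence and Stable Limit Theorems*. Springer.

Jacod, J. (1997). On continuous conditional Gaussian martingales and stable convergence in law. *Séminaire de Probabilités* XXXI, 232–246.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Annals of Probability* 14, 902–915.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Kuersteiner, G. M. and I. R. Prucha (2013). Limit theory for panel data models with cross sectional dependence and sequential exogeneity. *Journal of Econometrics* 174, 107–126.

Kuersteiner, G. M. and I. R. Prucha (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. *Econometrica* 88, 2109–2146.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2, 620–628.

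Mertens, J.-F. and S. Zamir (1977). The maximal variation of a bounded martingale. *Israel Journal of Mathematics* 27, 252–276.

Peccati, G. and M. S. Taqqu (2007). Stable convergence of generalized $L^2$ stochastic integrals and the principle of conditioning. *Electronic Journal of Probability* 12; arXiv:math/0604527.

Phillips, P. C. B. (1987). Towards a unified asymptotic theory for autoregression. *Biometrika* 74, 535–547.

Rényi, A. (1963). On stable sequences of events. *Sankhyā A* 25, 293–302.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Volný, D. (2019). On limit theorems for fields of martingale differences. *Stochastic Processes and their Applications* 129; arXiv:1803.09100.

Wang, Q. (2014). Martingale limit theorem revisited and nonlinear cointegration. *Econometric Theory* 30, 509–535.

Xue, X.-H. (1991). On the principle of conditioning and convergence to mixtures of distributions for sums of dependent random variables. *Stochastic Processes and their Applications* 37, 175–186.
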